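# Automatic regularity of directions and a projection method for pseudo-monotone variational inequalities under a one-sided condition

Claude

*Autonomous unpublished manuscript*

**Abstract** Some line-search rules for variational inequalities test only the inner product $\langle Ax-Ay,x-y\rangle$. We ask what an upper bound $L\|x-y\|^{1+\nu}$, $0<\nu\le1$, on this quantity implies for a pseudo-monotone operator on an open convex subset of a real Hilbert space. Such an operator can be discontinuous. We prove that its direction $A/\|A\|$ is nevertheless Hölder continuous with exponent $\nu/(1+\nu)$ at every point where $A\neq0$, and that this exponent is sharp. We then give a projection method that uses directions only. Its analysis assumes that the problem is solvable and that both hypotheses, together with boundedness on bounded sets, hold on a uniform neighborhood of the feasible set. After $N$ evaluations the best residual is $O(N^{-\nu/2})$, with an extra factor $\log N$ if $\nu=1$. This is the rate known for $\nu$-Hölder continuous operators. Rates for the distance to the solution are proved under strong pseudo-monotonicity.

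**Keywords** Hilbert space · Line-search rule · One-sided Lipschitz condition · Projection method · Pseudo-monotone operator

**Mathematics Subject Classification (2010)** 47H05 · 47J20 · 47J25 · 65K15

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A$ be an $H$-valued operator whose domain contains $C$. The variational inequality problem asks for a point $p\in C$ with
$$\langle Ap,x-p\rangle\ge0,\quad\forall x\in C.\tag{1}$$
We write $Sol(C,A)$ for the set of such points.

The extragradient method of Korpelevich [2] needs a Lipschitz constant of $A$. Iusem [3] replaced it by a line search that tests $\|Ax-Ay\|$. Later rules for pseudo-monotone operators [4, 5] test an inner product instead. In the rule of Xie, Wu and Liu [1, (7)], one sets $r=w-P_C(w-\tau Aw)$ and $y=w-\tau r$, and accepts $\tau$ if
$$\langle Aw-Ay,w-y\rangle\le\frac\mu2\|r\|^2 .$$
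This test does not see rotations of $A$, or sudden drops of its size in the direction of $A$. The hypothesis that matches it is the one-sided condition
$$\langle Ax-Ay,x-y\rangle\le L\|x-y\|^{1+\nu},\qquad L>0,\quad 0<\nu\le1.\tag{2}$$
For example, if $\nu=1$, the test holds as soon as $\tau^2\le\mu/(2L)$. Yet the convergence theorem in [1] assumes uniform continuity, and the rate theorem there returns to Lipschitz operators and a norm test. This suggests a question: *how much regularity does (2) alone force on a pseudo-monotone operator, and is it enough for fast convergence?*

The fast rates known to us rest on bounds for $\|Ax-Ay\|$. Dang and Lan [6] obtained residuals of order $N^{-\nu/2}$ for $\nu$-Hölder continuous operators in a class containing the pseudo-monotone ones. Kotsalis, Lan and Li [7] proved a linear rate for Lipschitz operators under generalized strong monotonicity. For strongly monotone $\nu$-Hölder operators with $\nu<1$, Stonyakin et al. [8] reached distance $N^{-(1+\nu)/(2-2\nu)}$, up to logarithms. Recent work allows the Lipschitz constant to grow with $\|Ax\|$ [9–11] or to be only local [12]. For merely continuous strongly pseudo-monotone operators, Kha and Khanh [13] use vanishing step sizes.

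For *monotone* operators, one-sided bounds are known to be nearly two-sided: a vector field on $\mathbb R^d$ with bounded symmetric derivative is locally log-Lipschitz (see Reimann [14]). This fails for pseudo-monotone operators. Every positive nonincreasing function on $\mathbb R$ is pseudo-monotone and satisfies (2), whatever jumps it has.

We show that the regularity survives in the direction $u(x)=Ax/\|Ax\|$.

1. If $A$ is pseudo-monotone and satisfies (2) on an open convex set, then $u$ is Hölder continuous with exponent $\nu/(1+\nu)$ at each point where it is defined (Theorem 1 and Corollary 1). No continuity of $A$ is assumed. The exponent is sharp, even for continuous operators in the plane (Example 1).
2. Applying the Hölder theory to $u$ would give only the exponent $\nu/(2+2\nu)$. However, Theorem 1 gives a better bound for displacements nearly orthogonal to $u$. Using this, Algorithm 1 recovers the exponents of [6] and [8], up to logarithms (Theorem 2). Here the hypotheses must hold on a uniform neighborhood of $C$; see (C1)–(C3). The exponent of [8] needs strong pseudo-monotonicity and a tolerance chosen from $\nu$ and $N$.
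3. In the same setting, with $\nu=1$ and strong pseudo-monotonicity, the distance to the solution is $O(e^{-c\sqrt N})$. If in addition $A$ has no three-point cycles, the convergence is linear.

Several ideas have precedents. Glaeser's inequality [15] shows that the normals of disjoint hypersurfaces of bounded curvature vary with exponent $1/2$. In our setting the hyperplanes $u(x)^\perp$ need not be tangent to any hypersurfaces, and the main work is to handle the resulting cycles. Our reduction to a plane is in the spirit of Rose's two-commodity theorem [16]. The update in Algorithm 1 is the forward-reflected-backward step of Malitsky and Tam [17], applied to $u$ with a different acceptance test. Normalized steps are classical (see [9] for variational inequalities), and the optional tolerance follows Nesterov [18].

## 2 Preliminaries

We write $B(x,\varrho)$ for a closed ball, $P_C$ for the metric projection and $N_C$ for the normal cone. Recall that $y=P_Cz$ if and only if $y\in C$ and $z-y\in N_C(y)$. The residual of $x\in C$ is
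$$\operatorname{res}(x)=\operatorname{dist}(0,Ax+N_C(x)).$$
It is at least $\|x-P_C(x-Ax)\|$. The letters $K$ and $c$ denote positive absolute constants, which may change from line to line.

Let $U\subset H$ be convex. An operator $A:U\to H$ is called

(a) *pseudo-monotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$;

(b) *$\eta$-strongly pseudo-monotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge\eta\|y-x\|^2$;

(c) *cycle-free* if it has no cycle. A *cycle* is a triple $(x_1,x_2,x_3)$ in $U$ with $\langle Ax_i,x_{i+1}-x_i\rangle>0$ for all $i$, indices being taken modulo 3.

By contraposition, (a) is equivalent to
$$\langle Ax,y-x\rangle>0\ \Rightarrow\ \langle Ay,y-x\rangle>0.\tag{3}$$
The gradient of a pseudo-convex function, multiplied by any positive function, is pseudo-monotone and cycle-free.

The next two lemmas follow from classical arguments of Fan [19] and Rockafellar [20]. We include the proofs to show that continuity is not needed.

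**Lemma 1** *Let $A$ be pseudo-monotone on a nonempty compact convex set $D$. Then there is $q\in D$ with $\langle Av,v-q\rangle\ge0$ for all $v\in D$.*

*Proof* The sets $G(v)=\{q\in D:\langle Av,v-q\rangle\ge0\}$ are compact. If $q$ is a convex combination of $v_1,\dots,v_k$, then $\langle Aq,v_i-q\rangle\ge0$ for some $i$, and so $q\in G(v_i)$. By the KKM lemma of Fan [19], compact sets with this covering property have a common point. □

**Lemma 2** *An operator satisfying (2) on an open set is locally bounded there.*

*Proof* Suppose that $y_k\to x$ and $\|Ay_k\|\to\infty$. For each small $v$, applying (2) to $y_k$ and $x+v$ gives
$$-\langle Ay_k,v\rangle\le K_v+\|Ay_k\|\|y_k-x\|,$$
with $K_v$ independent of $k$. So the vectors $Ay_k/(1+\|Ay_k\|\|y_k-x\|)$ are weakly bounded. Their norms tend to infinity, which contradicts the uniform boundedness principle. □

## 3 Main results

### 3.1 Regularity of the direction

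Given $M,\varrho>0$, define the nonincreasing function
$$\Lambda(t)=\frac M\varrho+\begin{cases}\dfrac{L\,t^{\nu-1}}{1-\nu},&\nu<1,\\[2mm] L\big(1+\log^+(\varrho/t)\big),&\nu=1.\end{cases}$$

We first show that a cycle surrounds the point $q$ given by Lemma 1 in its plane. We then show that, near $q$, the component of $A$ in that plane varies little.

**Lemma 3** *Let $(x_1,x_2,x_3)$ be a cycle of a pseudo-monotone operator $A$. Then the three points span an affine plane. If $q$ lies in this plane and $\langle Ax_i,x_i-q\rangle\ge0$ for all $i$, then $q\in\operatorname{conv}\{x_1,x_2,x_3\}$.*

*Proof* By (3), both $\alpha_i=\langle Ax_i,x_{i+1}-x_i\rangle$ and $\beta_i=\langle Ax_i,x_i-x_{i-1}\rangle$ are positive. If the points were collinear, these two numbers would have opposite signs at an outermost point.

Write $q=\sum t_ix_i$ with $\sum t_i=1$. Then
$$0\ge\langle Ax_i,q-x_i\rangle=t_{i+1}\alpha_i-t_{i+2}\beta_i.$$
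Hence $t_{i+1}>0$ implies $t_{i+2}>0$. Some $t_i$ is positive, so all three are. □

**Lemma 4** *Let $T$ map the disc $\|v\|\le\varrho/2$ in $\mathbb R^2$ into $\mathbb R^2$. Assume that $T$ satisfies (2), $\|Tv\|\le M$ and $\langle Tv,v\rangle\ge0$. Then, for $0<r\le\varrho/4$ and $\|v\|,\|v'\|\le r$,*
$$\|Tv-Tv'\|\le14Lr^\nu+K\Lambda(r)\|v-v'\|.$$

*Proof* Expanding (2) and using $\langle Tv,v\rangle\ge0$, we get, for any two points of the disc,
$$\langle Tv,v'\rangle+\langle Tv',v\rangle\ge-L\|v-v'\|^{1+\nu}.\tag{4}$$

Put $m(r)=\sup_{\|v\|\le r}\|Tv\|/r$. If $\|v\|\le r\le\varrho/4$ and $Tv\ne0$, then (4) with $v'=-2rTv/\|Tv\|$ gives $2r\|Tv\|\le2r^2m(2r)+9Lr^{1+\nu}$. Thus
$$m(r)\le m(2r)+5Lr^{\nu-1}.$$
Iterating until $2^kr\in(\varrho/4,\varrho/2]$, we obtain
$$m(r)\le\frac{4M}\varrho+5L\sum_{i<k}(2^ir)^{\nu-1}\le K\Lambda(r).\tag{5}$$

Next we show that $T$ is nearly odd. Let $J$ be the rotation by $\pi/2$, and put $\omega(e)=\langle T(re),Je\rangle$ for unit vectors $e$. Applying (4) to $re$ and $rJe$ gives $\omega(Je)\le\omega(e)+2Lr^\nu$. Using this twice from $e$ and twice from $-e$, we get
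$$|\langle T(re)+T(-re),Je\rangle|=|\omega(e)-\omega(-e)|\le4Lr^\nu.$$
The numbers $\langle T(re),e\rangle$ and $\langle T(-re),-e\rangle$ are nonnegative, and by (2) their sum is at most $2Lr^\nu$. Therefore
$$\|T(re)+T(-re)\|\le6Lr^\nu.\tag{6}$$

Finally, add the inequalities (4) for the pairs $(v,-re)$ and $(v',re)$:
$$r\langle Tv-Tv',e\rangle\le\langle T(re)+T(-re),v\rangle+\langle T(re),v'-v\rangle+8Lr^{1+\nu}.$$
Since $e$ is arbitrary, the result follows from (5) and (6). □

**Theorem 1** *Let $A$ be pseudo-monotone on $B(x,\varrho)$, and let it satisfy (2) and $\|A\|\le M$ there. Assume that $Ax\ne0$, $Ay\ne0$ and $0<\|x-y\|\le t\le\varrho/12$. Then*
$$\|u(x)-u(y)\|\le\max\left\{\frac{12\,|\langle u(x),x-y\rangle|}{t},\ K\,\frac{Lt^\nu+\Lambda(t)\|x-y\|}{\|Ax\|}\right\}.\tag{7}$$
*If $A$ is cycle-free, the term $\Lambda(t)\|x-y\|$ can be omitted.*

*Proof* Put $\vartheta=\|u(x)-u(y)\|$ and $\sigma=|\langle u(x),x-y\rangle|$. We may assume that $t\vartheta>12\sigma$. The unit vector $h=(u(x)-u(y))/\vartheta$ satisfies
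$$\langle u(x),h\rangle=\vartheta/2=-\langle u(y),h\rangle.\tag{8}$$
Define
$$z=y-th,\qquad w=2y-\tfrac12(x+z).$$
Then $y=\frac12w+\frac14x+\frac14z$, and
$$w-x=2(y-x)+\tfrac12(x-z),\qquad z-w=2(z-y)+\tfrac12(x-z).\tag{9}$$
In particular $\|x-z\|\le2t$, and the triangle with vertices $z,x,w$ contains $y$ and has diameter at most $3t$.

By (8),
$$\langle u(x),x-z\rangle\ge\tfrac12t\vartheta-\sigma>\tfrac5{12}t\vartheta>5\sigma.$$
Together with (9), this gives
$$\langle Ax,w-x\rangle>0,\qquad\alpha:=\langle Ax,x-z\rangle>\tfrac5{12}t\vartheta\|Ax\|.\tag{10}$$
Also $\langle Ay,z-y\rangle>0$ by (8), so $\langle Az,z-y\rangle>0$ by (3). From (2) and (9) we obtain
$$\begin{aligned}\langle Az,x-z\rangle&\ge\alpha-4Lt^{1+\nu},\\ \langle Aw,z-w\rangle&\ge\langle Az,z-w\rangle-9Lt^{1+\nu}\ge\tfrac12\alpha-11Lt^{1+\nu}.\end{aligned}\tag{11}$$

**Case 1** Suppose that $\alpha\le22Lt^{1+\nu}$. Then (10) gives $\vartheta\|Ax\|\le53Lt^\nu$.

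**Case 2** Suppose that $\alpha>22Lt^{1+\nu}$. By (10) and (11), $(z,x,w)$ is a cycle, so this case does not occur if $A$ is cycle-free. By Lemma 3 the cycle spans a plane $x+E$. This plane contains $y$, and $h\in E$.

Apply Lemma 1 to the disc $B(x,\varrho)\cap(x+E)$. By Lemma 3, the resulting point $q$ lies in the triangle. Hence $\|x-q\|$ and $\|y-q\|$ are at most $3t\le\varrho/4$. The map $Tv=P_EA(q+v)$, $v\in E$, satisfies the assumptions of Lemma 4. Taking $r=3t$ and using (8), we conclude that
$$\tfrac12\vartheta\big(\|Ax\|+\|Ay\|\big)=\langle T(x-q)-T(y-q),h\rangle\le42Lt^\nu+K\Lambda(t)\|x-y\|.$$
This proves (7). □

**Corollary 1** *Let $A$ be pseudo-monotone and satisfy (2) on an open convex set, and let $Ax\ne0$. Then $A$ has no zeros near $x$, and*
$$\|u(y)-u(x)\|=O\big(\|y-x\|^{\nu/(1+\nu)}\big)\quad(y\to x).$$

*Proof* Let $z=x-su(x)$ with $s>0$ small. By (2), $\langle Az,x-z\rangle>0$. So $\langle Az,y-z\rangle>0$ for $y$ near $x$, and then $Ay\ne0$ by (3).

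By Lemma 2, Theorem 1 applies on some ball around $x$. Take $t=\|x-y\|^{1/(1+\nu)}$. Since $t\Lambda(t)\to0$ as $t\to0$, every term in (7) is $O(t^\nu)$. □

### 3.2 Convergence rates

We work under the following conditions.

(C1) The set $C$ is nonempty, closed and convex, and $U=C+B(0,\varrho)$ for some $\varrho>0$.

(C2) The operator $A:U\to H$ is pseudo-monotone, satisfies (2), and is bounded on bounded sets.

(C3) There are $p\in Sol(C,A)$ and $\eta\ge0$ such that $\langle Ax,x-p\rangle\ge\eta\|x-p\|^2$ for all $x\in C$.

For $\eta=0$, (C3) only says that a solution exists. It holds with $\eta>0$ if, in addition, $A$ is $\eta$-strongly pseudo-monotone on $C$.

---

**Algorithm 1** Direction projection method

**Initialization:** Choose $x_1\in C$, $\gamma>0$ and a tolerance $\xi\ge0$. Put $w_1=x_1$ and $\tau_0=b_1=\gamma$. If $A$ vanishes at $x_1$ or at any trial point, stop: that point is a solution.

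**Iterative steps:** For $n\ge1$, write $u_n=u(x_n)$.

**Step 1.** For $\tau=2\tau_{n-1},\ \tau_{n-1},\ \tau_{n-1}/2,\dots$, compute
$$y=P_C(w_n-\tau u_n),\qquad b=\big(\tfrac12b_n^2+\|w_n-y\|^2+\xi^2\big)^{1/2},$$
until
$$\tau\|u(y)-u_n\|\le b/2.\tag{12}$$

**Step 2.** Put $\tau_n=\tau$, $x_{n+1}=y$, $b_{n+1}=b$ and
$$w_{n+1}=x_{n+1}-\tau_n(u_{n+1}-u_n).$$
Increase $n$ by one and return to **Step 1**.

---

**Remark 1**

1. Each trial costs one projection and one evaluation of $A$. For $\xi=0$, no constant of the problem is used, not even $\nu$.
2. Since $\|u(y)-u_n\|\le2$, the test (12) holds whenever $\tau\le b_n/6$. So the search is always finite. The first iteration takes at most five trials, and $\gamma/8\le\tau_1\le2\gamma$.
3. Multiplying $A$ by an arbitrary positive function does not change the iterates. The distance bounds below therefore hold for all such multiples.

Put
$$E_n=\|w_n-p\|^2+\tfrac12b_n^2,\qquad\lambda_n=\frac{\tau_{n-1}}{\|Ax_n\|}.$$

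**Lemma 5** *Assume (C1)–(C3). Then $\|x_n-p\|^2\le2E_n$ and $E_n\le2\|x_n-p\|^2+b_n^2$. Moreover, for $n\ge2$,*
$$\operatorname{res}(x_n)\le2b_n/\lambda_n,\tag{13}$$
$$\big(1+\min\{\tfrac14,\eta\lambda_n\}\big)E_n\le E_n+\tfrac14b_n^2+2\eta\lambda_n\|x_n-p\|^2\le E_{n-1}+\xi^2.\tag{14}$$

*Proof* By (12), $\|w_n-x_n\|\le b_n/2$. This gives the two comparisons, and hence the first inequality in (14). The definitions of $x_n$ and $w_n$ give
$$w_{n-1}-w_n-\tau_{n-1}u_n\in N_C(x_n),\qquad\|w_{n-1}-w_n\|\le\tfrac32b_n.\tag{15}$$
Since $\tau_{n-1}u_n=\lambda_nAx_n$, (13) follows. By (C3) and (15),
$$\begin{aligned}2\eta\lambda_n\|x_n-p\|^2&\le2\langle w_{n-1}-w_n,x_n-p\rangle\\&=\|w_{n-1}-p\|^2-\|w_n-p\|^2-\|w_{n-1}-x_n\|^2+\|w_n-x_n\|^2.\end{aligned}$$
Substituting $\|w_{n-1}-x_n\|^2=b_n^2-\frac12b_{n-1}^2-\xi^2$ and $\|w_n-x_n\|^2\le\frac14b_n^2$ gives the second inequality in (14). □

From now on we consider only indices with $n\xi^2\le\gamma^2$, which is no restriction if $\xi=0$. For these indices Lemma 5 gives
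$$\|x_n-p\|\le R,\qquad b_n\le R,\qquad\text{where }R=2(\|x_1-p\|+\gamma).$$
Let $M$ bound $\|A\|$ on $U\cap B(p,R+\varrho)$. Then, for $z\in C$ with $Az\ne0$ and every positive $t\ge\|x_n-z\|$,
$$\|u_n-u(z)\|\le\max\left\{\frac{12|\langle u_n,x_n-z\rangle|}t,\ \frac{Kt\Lambda(t)}{\|Ax_n\|}\right\}.\tag{16}$$
For $t\le\varrho/12$ this follows from Theorem 1. For larger $t$, the second entry is at least 2 once $K\ge24$. If $\nu=1$ and $A$ is cycle-free, then (16), and everything below, holds with $\Lambda$ replaced by the constant $L+M/\varrho$.

The next lemma says that only large steps are rejected. It involves earlier iterates because $\|Ax_n\|$ can drop by an arbitrary factor in a single step.

**Lemma 6** *Assume (C1)–(C3). There is an absolute constant $\theta\in(0,1/8]$ such that every step $\tau$ rejected in an iteration $n\ge2$ satisfies*
$$\tau>\theta^n\gamma\qquad\text{and}\qquad\tau>\theta^{\,n-i+1}\frac{\|Ax_i\|}{\Lambda(b_n)}\quad(2\le i\le n).$$

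*Proof* Let $y$ and $b$ belong to the rejected trial. Then $\tau>b/4\ge2^{-n/2}\gamma/4$, which gives the first bound.

Within this proof, write $x_{n+1}=y$, $\tau_n=\tau$ and $b_{n+1}=b$. For $2\le k\le n$, put $d_k=x_k-x_{k+1}$. We have $b_k\le\sqrt2\,b_{k+1}$, $\tau_k\le2\tau_{k-1}$ and
$$\|d_k\|\le\|x_k-w_k\|+\|w_k-x_{k+1}\|\le2b_{k+1}.$$
By (15), $\tau_{k-1}\langle u_k,d_k\rangle\le\frac32b_k\|d_k\|$. By the projection defining $x_{k+1}$, we have $\tau_k\langle u_k,d_k\rangle\ge\langle w_k-x_{k+1},d_k\rangle$. Together these give
$$\tau_k|\langle u_k,d_k\rangle|\le9b_{k+1}^2.\tag{17}$$

Fix $i$ and put $Q=2^{n-i+1}\ge2$. There are at most $Q$ indices $k$ with $i\le k\le n$, and each satisfies $b_{k+1}\le Q^{1/2}b$ and $\tau\le Q\tau_k$. Summing the accepted tests (12) gives $\tau\|u_k-u_i\|\le\frac12Q^{5/2}b$ for these $k$. By (17),
$$\tau|\langle u_i,d_k\rangle|\le9Q^2b^2+Q^3b^2\le6Q^3b^2.$$
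Hence both $z=x_n$ and $z=y$ satisfy
$$\|x_i-z\|\le2Q^{3/2}b,\qquad\tau|\langle u_i,x_i-z\rangle|\le6Q^4b^2.$$

Since the trial was rejected, one of these two points has $\tau\|u(z)-u_i\|>b/4$. Apply (16) at $x_i$ to this point, with $t=288Q^4b\ge b_n$. The first entry of the maximum is at most $b/(4\tau)$, so the second exceeds $b/(4\tau)$. This gives
$$\tau>\frac{c\,\|Ax_i\|}{Q^4\Lambda(b_n)},$$
and the second bound follows for $\theta$ small enough. □

Below, $K_0$ and $c_0$ are positive constants that depend only on $L,\nu,\eta,M,\varrho,\gamma$ and $R$. They do not depend on the dimension or on any modulus of continuity of $A$.

**Theorem 2** *Assume (C1)–(C3), and suppose that Algorithm 1 makes its $N$th evaluation of $A$ in iteration $n\ge2$.*

*(a) If $\xi=0$, then*
$$\min_{2\le k\le n}\operatorname{res}(x_k)\le\begin{cases}K_0N^{-\nu/2},&\nu<1,\\K_0N^{-1/2}\log N,&\nu=1.\end{cases}$$
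*The logarithm can be omitted if $A$ is cycle-free.*

*(b) If $\xi=0$, $\nu=1$ and $\eta>0$, then*
$$\|x_n-p\|\le K_0\exp\big(-c\sqrt{\eta N/L}\,\big).$$
*If $A$ is also cycle-free, then $\|x_n-p\|\le K_0e^{-c_0N}$.*

*(c) If $\nu<1$, $\eta>0$ and $0<N\xi^2\le\gamma^2$, then*
$$\|x_n-p\|^2\le K_0\exp(-c_0N\xi^{1-\nu})+2N\xi^2.$$
*In particular, for large $N$ the choice $\xi=\gamma(N^{-1}\log^2N)^{1/(1-\nu)}$ gives*
$$\|x_n-p\|\le K_0\,N^{-\frac{1+\nu}{2(1-\nu)}}(\log N)^{\frac2{1-\nu}}.$$

*Proof* The proof consists of four claims. Call a number $\Lambda_*\ge\eta+M/\varrho$ *admissible* if $\Lambda_*\ge\Lambda(b_k)$ for every iteration $k\in[2,n]$ in which a trial has been rejected.

**Claim 1.** If $\Lambda_*$ is admissible, then at least $cN-K_0$ indices $k\in[2,n]$ satisfy $\lambda_k\ge\theta/(2\Lambda_*)$.

For $2\le k\le n$, define
$$a_k=\max\Big\{\theta^k\gamma,\ \max_{2\le i\le k}\theta^{k-i+1}\frac{\|Ax_i\|}{\Lambda_*}\Big\},\qquad\pi_k=\log_2^+\frac{2\tau_{k-1}}{a_k}.$$
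Then $a_{k+1}\ge\theta a_k$, $a_k\le\gamma+\varrho$ and $\pi_2\le K$. Call $k$ *good* if $\pi_k>0$, and let $P$ be the number of good indices. Every good index satisfies $\lambda_k\ge\theta/(2\Lambda_*)$, so it suffices to bound $P$ from below.

Let $j_k$ be the number of rejections made so far in iteration $k$. By Lemma 6, every step rejected in that iteration exceeds $a_k$. Hence $j_k\le\pi_k+1$, and $j_k=0$ if $k$ is not good. For $k<n$ we have $\tau_k=2^{1-j_k}\tau_{k-1}$. With $\kappa=1+\log_2(1/\theta)$, it follows that
$$\pi_{k+1}\le\pi_k-j_k+\kappa,$$
where we used that the right side is nonnegative. If neither $k$ nor $k+1$ is good, this holds without the term $\kappa$. Summing over $k<n$ and adding $j_n\le\pi_n+1$, we get
$$\sum_{k=2}^nj_k\le\pi_2+1+2\kappa P.\tag{18}$$

It remains to count the indices that are not good. Consider $\log_2\min\{\tau_k,\gamma+\varrho\}$. This quantity starts at or above $\log_2(\gamma/8)$ and never exceeds $\log_2(\gamma+\varrho)$. It rises by 1 at each index $k<n$ that is not good, and falls by at most $j_k$ at a good index. So at most $\sum j_k+K_0$ indices are not good. Since $N\le6+\sum_{k=2}^n(1+j_k)$, (18) gives $N\le KP+K_0$.

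**Claim 2.** Assertion (a) holds.

If iteration $k\ge2$ contains a rejection, then $2\tau_{k-1}$ was rejected. Lemma 6 with $i=k$ and (13) give
$$\operatorname{res}(x_k)\le Kb_k\Lambda(b_k)\le\begin{cases}K_0b_k^\nu,&\nu<1,\\K_0b_k^{1/2},&\nu=1.\end{cases}\tag{19}$$
Let $\varepsilon=\min_{2\le k\le n}\operatorname{res}(x_k)\le M$; we may assume that $\varepsilon>0$. By (19), the following value is admissible:
$$\Lambda_*=\begin{cases}K_0\varepsilon^{1-1/\nu},&\nu<1,\\K_0+2L\log^+(1/\varepsilon),&\nu=1,\\K_0,&\nu=1\text{ and }A\text{ cycle-free}.\end{cases}\tag{20}$$
At each index counted in Claim 1, (13) gives $\varepsilon\le K\Lambda_*b_k$. By (14), $\sum_{k\ge2}b_k^2\le4E_1$. Since $\Lambda_*/\varepsilon\ge1/\varrho$, we conclude that
$$N\le K_0\Lambda_*^2/\varepsilon^2.$$
This gives (a) in the first and third cases of (20). In the second case, either $\varepsilon\le N^{-1/2}$ or $\log^+(1/\varepsilon)\le\log N$, and (a) follows again.

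**Claim 3.** Assertion (b) holds.

Now put $\varepsilon=\sqrt{E_n}$ and $X=\log(\sqrt{E_1}/\varepsilon)$. By (14), $E_k$ is nonincreasing, so $X\ge0$. By (C3), $\eta\|x_k-p\|\le\operatorname{res}(x_k)$. If iteration $k\in[2,n]$ contains a rejection, Lemma 5 and (19) give
$$\varepsilon\le2\|x_k-p\|+b_k\le K_0b_k^{1/2}.$$
Hence $\Lambda_*=K_0+2LX$ is admissible. By Claim 1 and (14),
$$e^{2X}\ge\Big(1+\frac{\theta\eta}{2\Lambda_*}\Big)^{cN-K_0}.$$
Therefore
$$N\le K_0+K\frac{\Lambda_*}\eta X\le K_0+K\frac L\eta X^2.$$
This gives $X\ge c\sqrt{\eta N/L}-K_0$. If $A$ is cycle-free, then $\Lambda_*=K_0$ is admissible and $N\le K_0(1+X)$. Both statements follow from $\|x_n-p\|^2\le2E_n$.

**Claim 4.** Assertion (c) holds.

We have $n\le N$, so $n\xi^2\le\gamma^2$. Since $b_k\ge\xi$, the value $\Lambda_*=K_0\xi^{\nu-1}$ is admissible. Iterating (14) and using Claim 1, we get
$$E_n\le E_1\big(1+c_0\xi^{1-\nu}\big)^{-(cN-K_0)}+N\xi^2.$$
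As $\xi\le\gamma$ and $\|x_n-p\|^2\le2E_n$, this gives (c). □

## 4 Examples

The first two examples show that the exponent and the logarithm in Section 3.1 are necessary. The third compares Algorithm 1 with the method for which [1] proves a rate.

**Example 1** (*The exponent $\nu/(1+\nu)$ is sharp.*) Let $a:[0,1]\to[0,1]$ be continuous and strictly increasing, with $a(0)=0$. For $s\in[0,1]$ and $x=(x_1,x_2)\in\mathbb R^2$, put
$$F_s(x)=x_2+\int_s^1|x_1-a(r)|^{1+\nu}\,dr.$$
This function is strictly decreasing in $s$ and convex in $x$, and
$$0\le F_s(y)-F_s(x)-\langle\nabla F_s(x),y-x\rangle\le2\|x-y\|^{1+\nu}.\tag{21}$$
Let $s(x)=0$ if $F_0(x)\le0$, let $s(x)=1$ if $F_1(x)\ge0$, and otherwise let $s(x)$ be the root of $F_s(x)=0$. Define the continuous operator
$$Ax=e^{-s}\nabla F_s(x)\big|_{s=s(x)}.$$
Note that
$$s(y)<s(x)\ \Rightarrow\ F_{s(x)}(y)<F_{s(y)}(y)\le0\le F_{s(x)}(x).\tag{22}$$

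*Pseudo-monotonicity.* Order the pairs $V(x)=(s(x),F_{s(x)}(x))$ lexicographically. By convexity and (22), $\langle Ax,y-x\rangle\ge0$ implies $V(y)\ge V(x)$, and strict inequality implies $V(y)>V(x)$. So $A$ is pseudo-monotone and cycle-free.

*Condition (2).* Let $s=s(x)\ge s'=s(y)$ and $d=\|x-y\|$. Put
$$G(t)=\int_{s'}^s|t-a(r)|^{1+\nu}dr,\qquad D=F_s(x)-F_{s'}(y).$$
By (22), $(e^{-s}-e^{-s'})D\le0$. Hence (21) gives
$$\begin{aligned}\langle Ax-Ay,x-y\rangle&\le e^{-s}\big(D+G(y_1)\big)-e^{-s'}\big(D+G(x_1)\big)+4d^{1+\nu}\\&\le e^{-s}G(y_1)-e^{-s'}G(x_1)+4d^{1+\nu}.\end{aligned}$$
If $s=s'$, then $G=0$. Otherwise, use the convexity inequality
$$|\alpha+\beta|^{1+\nu}\le(1+\delta)^\nu\big(|\alpha|^{1+\nu}+\delta^{-\nu}|\beta|^{1+\nu}\big)$$
with $\delta=s-s'\le1$. It gives $G(y_1)\le e^{s-s'}(G(x_1)+d^{1+\nu})$. Thus (2) holds with $L=5$.

*Roughness.* The point $y_s=(0,-\int_s^1a^{1+\nu})$ satisfies $s(y_s)=s$ and
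$$Ay_s=e^{-s}\Big(-(1+\nu)\int_s^1a^\nu,\ 1\Big).$$
Therefore
$$\|y_s-y_0\|=\int_0^sa^{1+\nu},\qquad\|u(y_s)-u(y_0)\|\ge c\int_0^sa^\nu.$$
For $a(r)=e^{-1/r}$, these two integrals are $e^{-(1+\nu+o(1))/s}$ and $e^{-(\nu+o(1))/s}$ as $s\to0$. So $u$ has no Hölder exponent above $\nu/(1+\nu)$ at $y_0$. Normalization is locally Lipschitz away from zero, so the same is true of $gA$ for every positive function $g$. Theorem 2 therefore cannot be reduced to the $\nu$-Hölder case by rescaling.

Finally, $\|Ay_s-Ay_0\|\ge1-e^{-s}$, while $\|y_s-y_0\|\le a(s)$. By letting $a$ decay fast enough, we can make $A$ violate any prescribed modulus of continuity.

**Example 2** (*The logarithm in $\Lambda$ is needed for $\nu=1$.*) On $\mathbb C\times\mathbb R$, consider the classical spiral field with a constant component added:
$$A(z,s)=\big(z+iz\log^+(1/|z|),\ 1\big).$$
Away from $|z|\in\{0,1\}$, the symmetric part of its derivative has eigenvalues in $[0,3/2]$. So $A$ is monotone and satisfies (2) with $L=3/2$. For $x=0$ and $y=(z,0)$ we have $\langle u(x),x-y\rangle=0$, while $\|u(x)-u(y)\|\sim|z|\log(1/|z|)$ as $z\to0$. Thus (7), with $t=|z|$, fails for any bounded $\Lambda$.

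**Example 3** (*The norm test has no rate in terms of the one-sided constants.*) Algorithm 4 of [1] sets $x_{n+1}=P_C(x_n-\tau Ax_n)$, where $\tau$ is the largest of the numbers $\gamma l^m$, $m\ge0$, with
$$\tau\|Ax_n-Ax_{n+1}\|\le\mu\|x_n-x_{n+1}\|.$$
Fix $\gamma>0$ and $l,\mu\in(0,1)$, and take $C=[0,1]$ and $x_1=1$. Choose $t_0\in(1/2,1)$ so that $1-t_0$ is not a finite sum of numbers $\gamma l^m$. Let $A=3$ on $(-\infty,t_0)$ and $A=1$ on $[t_0,\infty)$. The solution is $p=0$.

A trial point below $t_0$ is always rejected, since acceptance would require $2\tau\le\mu\tau$. So all iterates stay above $t_0$. Any fixed number of iterations involves finitely many trial points. These iterations are therefore unchanged if the jump is replaced by a linear descent on a short enough interval $[t_0-\delta,t_0]$.

The resulting operators are continuous and cycle-free. They satisfy (C1)–(C3) with $\nu=L=\eta=\varrho=1$, and one can take $M=3$. On this family, the norm test needs arbitrarily many iterations to halve the error. By Theorem 2(b), Algorithm 1 converges linearly, uniformly in $\delta$ and also for $\delta=0$. There is no conflict with [1, Theorem 2], whose hypotheses involve the Lipschitz constant $2/\delta$.

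## 5 Conclusions

For a pseudo-monotone operator on an open convex set, the one-sided condition (2) gives no modulus of continuity for the operator. It does force the direction to be Hölder continuous away from the zeros, with the sharp exponent $\nu/(1+\nu)$. The finer estimate (7) is enough to recover, under (C1)–(C3), the polynomial rates known for Hölder continuous operators, up to logarithms. For $\nu=1$ and $\eta>0$ it gives a root-exponential rate, which becomes linear for cycle-free operators.

The sharpness we prove concerns the regularity results; we give no lower bounds for the rates in Theorem 2. Unlike [1], we need the hypotheses on a neighborhood of $C$, because the auxiliary points in the proof of Theorem 1 may be infeasible. The algorithm itself evaluates $A$ only on $C$.
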